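\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Performance Regions in Compressed Sensing\\ over All Measurement Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compressed sensing of sparse Gaussian signals with i.i.d.\ matrices, the minimum mean square error (MMSE) can stall at a constant level over a long range of noise levels. This paper shows that the stall is forced on every matrix that performs well at low noise. Let $p$ be the sparsity rate, $p+\epsilon$ the measurement rate, and $\gamma$ the inverse noise level. Suppose that a power constrained matrix has noise sensitivity within a factor $K$ of the benchmark $p(1-p)/\epsilon$ at one sufficiently low noise level. Then its MMSE is at least $cK^{-4}$ for all $\gamma\le\exp(c/(K\epsilon))$, where $c>0$ depends only on $p$. For $\epsilon\to0$ and $K\to1$ we find the sharp exponent: the stall lasts at least until $\epsilon\ln\gamma$ reaches the constant $\Lambda_p$ at which Tanaka's free energy switches fixed points, and Haar matrices attain this limit. It follows that, as $\epsilon\to0$ with $\gamma\epsilon^2\to\infty$, the best matrix for a given noise level has three performance regions. It attains the benchmark, misses it by a bounded factor, or misses it by an unbounded factor, according as the limit of $\epsilon\ln\gamma$ exceeds $\Lambda_p$, lies in $(0,\Lambda_p)$, or is zero.
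\end{abstract}

\section{Introduction}
\subsection{Motivation}
Compressed sensing (CS) recovers a sparse signal from fewer linear measurements than it has entries \cite{Donoho}. Suppose that each entry is Gaussian with probability $p$ and zero otherwise. Let $R$ be the measurement rate and $\gamma$ the inverse noise level. Wu and Verd\'u \cite{WV} showed that $R=p$ is the threshold for the \emph{noise sensitivity} $\gamma\cdot\MMSE$ to stay bounded.

For i.i.d.\ Gaussian matrices the MMSE is given by Tanaka's equation \cite{Tanaka}, which is now a theorem \cite{RP,Barbier}. Zhu and Baron \cite{ZB} evaluated it and found several performance regions; see also \cite{Krzakala}. When $R$ is slightly above $p$ and the noise is reduced, the MMSE soon hits a \emph{barrier} and stays nearly constant (their Region~2). It becomes proportional to the noise only beyond a \emph{low noise threshold} $R_l(\gamma)$.

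A designer can choose the matrix, so it matters whether the barrier belongs to the problem or only to the ensemble. The neighboring Region~3, where belief propagation is suboptimal, can be removed by spatial coupling \cite{Krzakala,DJM}. Row-orthogonal matrices lower the error and shift the thresholds \cite{Tulino,Wen}. These results concern particular ensembles. Converses that hold for all matrices \cite{WV,CD,RG} give bounds that vanish with the noise, and do not detect a barrier. Wu and Verd\'u's decoder has a Lipschitz constant that is exponential in $1/(R-p)$, and they asked whether this dependence can be avoided \cite[Remark~6]{WV}.

\subsection{Contribution}
Put $\epsilon=R-p$. We compare noise sensitivities with the benchmark $p(1-p)/\epsilon$, which a Haar row-orthogonal matrix attains when the support is known. The ratio is the \emph{excess factor} $K$. At low noise, i.i.d.\ matrices have $K=1/(1-p)$.

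The main result is that \emph{a small excess factor at low noise forces the barrier}. A power constrained matrix of any size with excess factor at most $K$ at one $\gamma_*\ge K/\epsilon^2$ has MMSE at least $cK^{-4}$ up to $\gamma=\exp(c/(K\epsilon))$ (Theorem~\ref{t1}). If $K\to1$ as $\epsilon\to0$, with $\gamma_*\epsilon^2\to\infty$, then the barrier lasts at least until $\epsilon\ln\gamma=\Lambda_p$, for an explicit constant $\Lambda_p$ (Theorem~\ref{t2}).

These converses yield the performance regions of the best matrix, which may be chosen with knowledge of $\gamma$. Let $\epsilon\to0$, $\gamma\epsilon^2\to\infty$ and $\epsilon\ln\gamma\to\Lambda$. Theorem~\ref{t3} gives three cases.
\begin{itemize}
\item \textbf{Optimal region} ($\Lambda>\Lambda_p$): The least excess factor tends to 1, and Haar matrices attain it.
\item \textbf{Intermediate region} ($0<\Lambda<\Lambda_p$): The least excess factor is bounded, but stays away from 1.
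\item \textbf{Barrier region} ($\Lambda=0$): The least excess factor diverges.
\end{itemize}
The same constant governs Tanaka's equation, for which $R_l(\gamma)=p+(\Lambda_p+o(1))/\ln\gamma$. Thus \emph{the low noise threshold of \cite{ZB} is, to first order, a phase boundary for the optimum over all matrices}.

Several ingredients have precedents. The benchmark comes from the MANOVA law, whose optimality among frames is conjectured in \cite{Haikin}. We need the corresponding lower bound only as a normalization, and derive it by iterating Welch's argument \cite{Welch}. Bounding a conditional entropy by integrating the performance of message passing is the Maxwell construction \cite{MMU}. A coding analogue of the barrier is the poor performance of good codes at high noise \cite{PSS}. We use orthogonal message passing \cite{MaPing,VAMP,Fan}. Its universality, and the asymptotic freeness behind it, were studied in \cite{DLS,AF} under stronger incoherence assumptions than are available here. The use of unequal column gains follows \cite{CMT}.

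\subsection{Organization}
Section~II describes the model and Tanaka's equation near $R=p$. Section~III proves the barrier for arbitrary matrices, and Section~IV finds its sharp exponent for optimal matrices. Section~V derives the performance regions. Section~VI concludes.

\section{Background}
Fix $p\in(0,1)$. The signal $x\in\mathbb R^N$ has i.i.d.\ entries with law $(1-p)\delta_0+p\,\mathcal N(0,1)$, and its support is $S$. We observe
\begin{equation*}
y=\sqrt\gamma\,\Phi x+z,\qquad z\sim\mathcal N(0,I_M).
\end{equation*}
The matrix $\Phi\in\mathbb R^{M\times N}$ is known to the decoder. It is \emph{admissible} if $R=M/N\in(p,1)$ and $\|\Phi\|_F^2\le M$. This is the power constraint of \cite{WV}, and it covers unit norm rows. Define
\begin{align*}
\MMSE(\Phi,\gamma)&=\tfrac1N\E\|x-\E[x|y]\|^2,\\
K(\Phi,\gamma)&=\frac{\gamma\epsilon\,\MMSE(\Phi,\gamma)}{p(1-p)}.
\end{align*}
For rational $R$, let $K^*(R,\gamma)$ be the infimum of $K(\Phi,\gamma)$ over admissible matrices of rate $R$ and any size. Logarithms are natural, $h$ is differential entropy, and $h_b$ is binary entropy. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$.

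Consider the scalar channel $Y_s=\sqrt s\,X+Z$, where $X$ has the law of $x_1$ and $Z\sim\mathcal N(0,1)$. Write $I(s)$ for its mutual information, $m(s)=2I'(s)$ for its MMSE, and $\alpha(s)=s\,m(s)$. With $\beta=1\{X\ne0\}$, put
\begin{equation}\label{psi}
\begin{split}
\psi(s)&=2H(\beta|Y_s)-p\ln(1+1/s)\\
&=2h_b(p)+p\ln s-2I(s),
\end{split}
\end{equation}
and define
\begin{equation*}
\Lambda_p=\max_{s>0}\psi(s).
\end{equation*}

\begin{lemma}\label{scalar}
There is a unique $\bar s>0$ with $\alpha(\bar s)=p$. The function $\alpha$ is increasing on $(0,\bar s]$ and exceeds $p$ on $(\bar s,\infty)$. Moreover, $\Lambda_p=\psi(\bar s)>0$.
\end{lemma}
\begin{proof}
Splitting the posterior variance according to $\beta$ gives
\begin{multline*}
(1+s)(\alpha(s)-p)=-p+\frac{s^2}{\sqrt{2\pi}(1+s)^{3/2}}\\
\times\int u^2\Big[\frac{e^{u^2/2}}{(1-p)\sqrt{1+s}}+\frac{e^{u^2/(2+2s)}}p\Big]^{-1}du.
\end{multline*}
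The right side increases strictly from $-p$ to $\infty$. While it is negative, its quotient by $1+s$ also increases. The last claim follows from $\psi'(s)=(p-\alpha(s))/s$ and $\psi(\infty)=0$.
\end{proof}

Tanaka's equation is the stationarity condition of the free energy $I(\eta\gamma R)+\frac R2(\eta-1-\ln\eta)$, $\eta\in(0,1]$. In terms of $s=\eta\gamma R$, twice the free energy equals, up to an additive constant,
\begin{equation}\label{free}
\mathcal E(s)=s/\gamma-\epsilon\ln s-\psi(s).
\end{equation}
Let $\epsilon\to0$ and $\epsilon\ln\gamma\to\Lambda\in(0,\infty)$. On bounded sets the minimum of $\mathcal E$ tends to $-\Lambda_p$, at $s=\bar s$. For large $s$ the term $\psi(s)$ is negligible, and the minimum tends to $-\Lambda$. The minimizer therefore switches at $\Lambda=\Lambda_p$, which is the formula for $R_l(\gamma)$ quoted above.

We use the following rigorous form of Tanaka's result.
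\begin{fact}[{\cite[Sec.~2.2 and Thm.~2]{Barbier}}]\label{factA}
Let the entries of $x$ be i.i.d.\ with any law having finite moments, and let those of $\Phi$ be i.i.d.\ $\mathcal N(0,1/N)$. Fix $\gamma$ and let $M/N\to R$. For almost every $R$, the free energy formed with this law has a unique minimizer $s^*$, and a sample $\tilde x$ from the posterior satisfies $|\langle\tilde x,x\rangle|/N\to\E X^2-m(s^*)$ in probability.
\end{fact}

\section{The barrier for arbitrary matrices}
\begin{theorem}\label{t1}
There is $c=c(p)>0$ with the following property. Let $\Phi$ be admissible and $K\ge1$, and suppose that $K(\Phi,\gamma_*)\le K$ for some $\gamma_*\ge K/\epsilon^2$. Then
\begin{equation*}
\tfrac1NH(S|y)\ge c/K,\qquad\MMSE(\Phi,\gamma)\ge c/K^4
\end{equation*}
for every $\gamma\le\exp(c/(K\epsilon))$.
\end{theorem}

The idea is to raise the sparsity rate from $p$ to $p+t$. The hypothesis implies that each support bit then has uncertainty of order $\sqrt{t/K}$, even when the other bits are known. Returning to rate $p$ loses only order $t$, up to a logarithm.

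\subsection{Reconstruction with known support}
Let $A=\sqrt\gamma\,\Phi$ have columns $a_i$. In this subsection $S$ contains each index independently with probability $q$. Put
\begin{gather*}
G_S=(I+A_SA_S^T)^{-1},\qquad \Sigma_S=(I+A_S^TA_S)^{-1},\\
s_i=a_i^TG_{S\setminus\{i\}}a_i,
\end{gather*}
so that $(\Sigma_S)_{ii}=1/(1+s_i)$ for $i\in S$. Define
\begin{align*}
f(q)&=\tfrac1N\E\ln\det(I+A_S^TA_S),\\
\ell(q)&=f'(q)=\tfrac1N\textstyle\sum_i\E\ln(1+s_i),\\
d(q)&=\tfrac1N\E\tr \Sigma_S=\tfrac qN\textstyle\sum_i\E(1+s_i)^{-1},\\
g(q)&=\tfrac1N\E\tr G_S=R-q+d(q).
\end{align*}
We add a second argument $\gamma$ when needed. The quantity $d(p)$ is the MMSE given the support, so $d(p)\le\MMSE$. In $q$, the functions $\ell$ and $g$ are nonincreasing and $d(q)/q$ is nondecreasing. In $\gamma$, the functions $d$ and $g$ are nonincreasing, $\gamma d$ is nondecreasing, and $\gamma\partial_\gamma f=q-d=R-g$. Jensen's inequality gives
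\begin{equation}\label{jensen}
\ell(0)\le\ln(1+\gamma R),\qquad d(q)\ge qe^{-\ell(q)}.
\end{equation}

\begin{lemma}\label{mono}
The function
\begin{equation*}
\Psi(q)=\ell(q)-2\ln g(q)+\ln(R-q)+\ln(1-q)
\end{equation*}
is nonincreasing on $[0,R)$, and the function
\begin{equation*}
\widetilde\Psi(q)=\ell(q)+2\ln d(q)-\ln(q-R)-\ln q
\end{equation*}
is nonincreasing on $(R,1)$.
\end{lemma}
\begin{proof}
The derivative $N\ell'=Nf''$ is the sum over ordered pairs $i\ne j$ of the expected mixed difference of $\ln\det$ in $i$ and $j$. At a set $S_0$ containing neither index, this difference is $\ln(1-\rho_{ij}^2)$, where $\rho_{ij}$ is the correlation coefficient of the matrix $I_2+[a_i,a_j]^TG_{S_0}[a_i,a_j]$.

For $j\notin S$ put $b_j=G_S^{1/2}a_j/\sqrt{1+s_j}$, and for $j\in S$ put $b_j=0$. Let $T=\sum_jb_jb_j^T$. Then $\|b_j\|\le1$, and $\rho_{ij}=\langle b_i,b_j\rangle$ when $S=S_0$. Since $-\ln(1-u)\ge u+u^2/2$,
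\begin{equation}\label{welch}
-\ell'(q)\ge\frac{\E\big[\tr T^2+\frac12\sum_{i\ne j}\langle b_i,b_j\rangle^4\big]}{N(1-q)^2}-\frac1{1-q}.
\end{equation}
Adding $j$ to $S$ lowers $\tr G_S$ by $b_j^TG_Sb_j$. Hence $\E\tr(TG_S)=-(1-q)Ng'$. By Cauchy--Schwarz and $G_S^2\preceq G_S$, we get $\E\tr T^2\ge(1-q)^2N(g')^2/g$. Now $(g')^2\ge-2g'-1$ and $g\ge R-q$, so
\begin{equation*}
-\ell'\ge-\frac{2g'}g-\frac1{R-q}-\frac1{1-q}.
\end{equation*}
This is the first claim.

For the second claim take $S=S_0\cup\{i,j\}$. The inverse of the above $2\times2$ matrix is a block of $\Sigma_S$. Thus $\rho_{ij}^2=\langle \tilde b_i,\tilde b_j\rangle^2$ for the unit vectors $\tilde b_i=\Sigma_S^{1/2}e_i/\sqrt{(\Sigma_S)_{ii}}$. With $\widetilde T=\sum_{i\in S}\tilde b_i\tilde b_i^T$,
\begin{equation*}
-\ell'\ge\frac{\E\tr\widetilde T^2}{Nq^2}-\frac1q.
\end{equation*}
Removing $i$ from $S$ lowers $\tr \Sigma_S$ by $\tilde b_i^T\Sigma_S\tilde b_i$, so $\E\tr(\widetilde T\Sigma_S)=qNd'$. As before, $-\ell'\ge(d')^2/d-1/q$. Finally use $(d')^2\ge2d'-1$ and $d\ge q-R$.
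\end{proof}

By \eqref{jensen}, $\Psi(p)\le\Psi(0)\le\ln(\gamma+1/R)$. Therefore
\begin{equation}\label{oracle}
\frac p{d(p)}\le e^{\ell(p)}\le\Big(\gamma+\frac1R\Big)\frac{(\epsilon+d(p))^2}{(1-p)\epsilon}.
\end{equation}
In particular, $\liminf K^*\ge1$ whenever $\gamma\epsilon^2\to\infty$. Indeed, if $K$ is bounded then $d(p)=o(\epsilon)$ in \eqref{oracle}.

\subsection{Uncertainty about the support}
Let $\mathcal H(q,\gamma)=H(S|y)/N$ when the sparsity rate is $q$. It is nonincreasing in $\gamma$. Since $I(x;y)=I(S;y)+I(x;y|S)$,
\begin{equation}\label{ident}
\mathcal H(q,\gamma)=h_b(q)+\tfrac12f(q)-\tfrac1NI(x;y).
\end{equation}

\begin{lemma}\label{entropy}
Let $q=p+t$ with $0<t\le(1-p)/2$, and let $\gamma\ge\gamma_0$. Then, with $\ell=\ell(\cdot,\gamma)$,
\begin{enumerate}
\item[(a)] $\mathcal H(p,\gamma)\ge\mathcal H(p,\gamma_0)-\frac12g(p,\gamma_0)\ln(\gamma/\gamma_0)$;
\item[(b)] $\mathcal H(p,\gamma)\ge\mathcal H(q,\gamma)-\frac12\int_p^q\ell-Ct$;
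\item[(c)] $\mathcal H(q,\gamma)\ge c\,(4+\ell(q))e^{-\ell(q)/2}$;
\item[(d)] $\mathcal H(p,\gamma)\le C\,\MMSE(\Phi,\gamma)^{1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have
\begin{equation}\label{diffent}
I(x;y)=h(\Phi x+\gamma^{-1/2}z)+\frac M2\ln\frac\gamma{2\pi e},
\end{equation}
and the first term is nonincreasing in $\gamma$. Combine this with $\gamma\partial_\gamma f=R-g$ and \eqref{ident}.

(b) Couple the two signals so that the denser one has the same entries on $S$, together with independent Gaussian entries on a disjoint set $S'$ of density $t$. Call the observations $y_p$ and $y_q$. Then
\begin{equation*}
h(y_q)\ge h(y_p|S')\ge h(y_p)-I(S;S').
\end{equation*}
Here $I(S;S')/N=h_b(p)-(1-t)h_b(\frac p{1-t})\le Ct$. Also $|h_b(q)-h_b(p)|\le Ct$. Apply \eqref{ident}.

(c) Put $\beta_i=1\{i\in S\}$. Then $H(S|y)\ge\sum_iH(\beta_i|y,S\setminus\{i\})$. Given $S\setminus\{i\}$, there is a sufficient statistic for $\beta_i$ whose law is $\mathcal N(0,1)$ if $\beta_i=0$ and $\mathcal N(0,v^2)$ if $\beta_i=1$, where $v^2=1+s_i$. With probability at least $c/v$, we have $\beta_i=1$ and the statistic lies in $[-1,1]$. On this event the posterior probability of $\beta_i=1$ is at most $1/(1+cv)$. The conditional entropy is thus at least $(c/v)\ln(1+cv)\ge c'(4+2\ln v)/v$. Apply Jensen's inequality to $(4+u)e^{-u/2}$, which is convex for $u\ge0$.

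(d) Threshold $|\E[x_i|y]|$ at $\theta=\MMSE^{1/3}$. An error in $\beta_i$ requires $0<|x_i|\le2\theta$ or $|x_i-\E[x_i|y]|\ge\theta$. The average error probability is therefore at most $3\theta$. Fano's inequality gives $\mathcal H\le h_b(\min\{3\theta,\frac12\})\le C\theta^{3/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}
Work at $\gamma_0=K/\epsilon^2$. Since $\gamma d$ is nondecreasing, $d(p)\le\epsilon$, and so $g(p)\le2\epsilon$. By \eqref{oracle}, $e^{\ell(q)}\le CK/\epsilon$ for all $q\ge p$.

Put $q_0=R+\epsilon$, and let $q_0\le q<1$. Then $d(q_0)=\epsilon+g(q_0)\le3\epsilon$ and $d(q)\ge q-R$. The inequality $\widetilde\Psi(q)\le\widetilde\Psi(q_0)$ gives
\begin{equation*}
e^{\ell(q)}\le\frac{CK}\epsilon\cdot\frac{9\epsilon}{p(q-R)}.
\end{equation*}
Combining the cases $t\le2\epsilon$ and $t\ge2\epsilon$, we obtain $C_1\ge1$ such that
\begin{equation*}
\ell(p+t)\le L_t:=\ln(C_1K/t),\qquad0<t\le(1-p)/2.
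\end{equation*}
Hence $\int_p^{p+t}\ell\le t(L_t+1)$. The bound in Lemma~\ref{entropy}(c) is decreasing in $\ell$, so parts (b) and (c) yield
\begin{equation*}
\mathcal H(p,\gamma_0)\ge(4+L_t)\big(c\sqrt{t/K}-Ct\big).
\end{equation*}
Taking $t$ to be a small constant multiple of $1/K$ gives $\mathcal H(p,\gamma_0)\ge c_1/K$. By part (a) and monotonicity in $\gamma$, we have $\mathcal H(p,\gamma)\ge c_1/(2K)$ for all $\gamma\le\gamma_0\exp(c_1/(2K\epsilon))$. Since $\gamma_0\ge1$, this is the first claim. Part (d) gives the second.\hfill$\square$

\section{The barrier for optimal matrices}
\begin{theorem}\label{t2}
Consider a sequence of admissible matrices $\Phi$ and values $\gamma_*$ such that
\begin{equation*}
\epsilon\to0,\qquad\gamma_*\epsilon^2\to\infty,\qquad K(\Phi,\gamma_*)\to1.
\end{equation*}
Fix $\Lambda\in(0,\Lambda_p)$. For any sequence $\gamma\le e^{\Lambda/\epsilon}$,
\begin{align*}
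\liminf\tfrac1NH(S|y)&\ge(\Lambda_p-\Lambda)/2,\\
\liminf\MMSE(\Phi,\gamma)&\ge c(\Lambda_p-\Lambda)^4.
\end{align*}
\end{theorem}

We first show that such matrices are close to incoherent tight frames. On these frames message passing behaves as it does on Haar matrices, and this bounds $I(x;y)$ from above.

\subsection{Structure of optimal matrices}
\begin{lemma}\label{rigid}
Under the hypotheses of Theorem~\ref{t2},
\begin{equation}\label{fp}
f(p,\gamma_*)=p\ln\gamma_*-h_b(p)+o(1).
\end{equation}
Moreover, there are $M\times N$ matrices $U$ with $UU^T=I$ such that $Q=U^TU-pI$ satisfies
\begin{equation}\label{incoh}
\|\Phi-U\|_F^2=o(N),\qquad\textstyle\sum_{i,j}Q_{ij}^4=o(N).
\end{equation}
\end{lemma}
\begin{proof}
Work at $\gamma_*$. We have $d(p)\le(1+o(1))p(1-p)/(\gamma_*\epsilon)$, which is $o(\epsilon)$. Hence $g(q)=(1+o(1))(R-q)$ uniformly on $[0,p]$. By \eqref{jensen}, $\Psi(p)\ge\ln\gamma_*-o(1)$ and $\Psi(0)\le\ln\gamma_*+o(1)$. Lemma~\ref{mono} then gives
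\begin{equation}\label{ellq}
\ell(q)=\ln\frac{\gamma_*(R-q)}{1-q}+o(1)\quad\text{uniformly on }[0,p].
\end{equation}
Integration proves \eqref{fp}.

Apply the mean value theorem on an interval $[0,\delta]$, where $\delta\to0$ slowly. By \eqref{ellq}, there is a sequence $q\to0$ with $-\ell'(q)\to1/p-1$. At this $q$, let $B$ be the matrix with columns $b_j$, so that $T=BB^T$. Since $d(q)/q\le d(p)/p\to0$,
\begin{equation*}
\tfrac1N\E\tr T=(1-q)(1-d(q)/q)\to1.
\end{equation*}
Expanding $\|T-I/p\|_F^2$ and using \eqref{welch} and $R\to p$, we find
\begin{equation*}
\E\Big[\|T-I/p\|_F^2+\tfrac12\sum_{i\ne j}\langle b_i,b_j\rangle^4\Big]=o(N).
\end{equation*}
Since $G_S^{1/2}\succeq G_S$, we have $\langle a_j,b_j\rangle\ge\sqrt{1+s_j}-1$ for $j\notin S$. By Jensen's inequality and \eqref{ellq},
\begin{equation*}
\tfrac1N\E\tr(\Phi^TB)\ge(1-q)\gamma_*^{-1/2}(e^{\ell(q)/2}-1)\to\sqrt p.
\end{equation*}
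Hence $\E\|\Phi-\sqrt pB\|_F^2=o(N)$. Also $\E\sum_j(1-\|b_j\|^2)=o(N)$. Fix a realization of $S$ at which all these nonnegative quantities are $o(N)$.

Write $B=T^{1/2}U$ with $UU^T=I$. Then
\begin{equation*}
\|\sqrt pB-U\|_F\le\|pT-I\|_F=\|pB^TB-U^TU\|_F,
\end{equation*}
and the middle term is $o(\sqrt N)$. This proves the first part of \eqref{incoh}. For the second, write $Q=(U^TU-pB^TB)+p(B^TB-I)$ and use $(u+v)^4\le16(u^2+v^4)$, valid when $|u+v|\le1$.
\end{proof}

\subsection{Message passing on incoherent frames}
In this subsection $U$ is any sequence with $UU^T=I$, $M/N\to p$ and $\sum_{i,j}Q_{ij}^4=o(N)$. Note that $\|Q\|\le1$. Constants may depend on the fixed words and polynomials under consideration.

\begin{lemma}\label{freeness}
Let $\omega_1,\dots,\omega_N$ be i.i.d.\ uniform on $\{\pm1\}^r$. For fixed functions $\delta_1,\dots,\delta_k$, let $D_a$ be diagonal with entries $\delta_a(\omega_i)$. Then $\frac1N\E\tr(QD_1\cdots QD_k)$ has a limit that depends only on $p$ and the $\delta_a$.
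\end{lemma}
\begin{proof}
We show that the limit is zero when every $\delta_a$ is centered. The general case follows by induction on $k$: split each $D_a$ into its mean and its centered part, and use $Q^2=(1-2p)Q+p(1-p)I$ and $\tr Q=o(N)$.

Choose $\mu\to0$ with $\sum Q_{ij}^4=o(\mu^4N)$. Set to zero the rows and columns of $Q$ that contain an entry of modulus above $\mu$. This change has rank $o(N)$ and keeps $\|Q\|\le1$, so it alters the trace by $o(N)$.

A \emph{word} is a product $W=QD_{a}QD_{a+1}\cdots D_bQ$, or $Q$ itself. Words have bounded norm. We claim that $\max_{i,j}\E W_{ij}^2\to0$ for every word, which suffices. The claim holds for $Q$, and we induct on the length.

Let a superscript $(l)$ indicate that $\omega_l$ has been resampled. Telescoping gives
\begin{equation}\label{tele}
|W_{ij}-W_{ij}^{(l)}|\le C\sum|W'_{il}|\,|W''^{(l)}_{lj}|,
\end{equation}
where the sum is over boundedly many pairs of shorter words. Entries of words are polynomials of bounded degree in independent signs. Their $L^4$ and $L^2$ norms are therefore comparable, by Bonami's inequality \cite{ODonnell}. The Efron--Stein inequality now gives
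\begin{equation*}
\operatorname{Var}W_{ij}\le C\sum\sum_l\E(W'_{il})^2\,\E(W''_{lj})^2\to0
\end{equation*}
uniformly, because $\sum_l(W''_{lj})^2\le C$.

For the mean, write $W=QD_aV$. Since $\delta_a$ is centered,
\begin{equation*}
\E W_{ij}=\sum_lQ_{il}\,\E\big[\delta_a(\omega_l)(V_{lj}-V_{lj}^{(l)})\big].
\end{equation*}
By \eqref{tele} for $V$, its modulus is at most
\begin{equation*}
C\sum\sum_l|Q_{il}|\,\|W'_{ll}\|_{L^2}\|W''_{lj}\|_{L^2}\le C\sum\max_l\|W'_{ll}\|_{L^2},
\end{equation*}
which tends to zero.
\end{proof}

Fix $\sigma>0$, and let $v=x+\sigma z'$ with $z'\sim\mathcal N(0,I_N)$. For odd polynomials $\phi_t$ acting entrywise, consider the iteration
\begin{equation*}
w^t=\tfrac1pQ(v-u^t),\qquad r^t=v+w^t,\qquad u^{t+1}=\phi_t(r^t),
\end{equation*}
started at $u^0=0$. Since $r^t=u^t+\frac1pU^TU(v-u^t)$, each $r^t$ is a function of $Uv$. Let $Z\sim\mathcal N(0,1)$ be independent of $(x_1,z_1')$, and define
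\begin{align*}
\tau_0&=\tfrac{1-p}p(p+\sigma^2),\\
\tau_{t+1}&=\tfrac{1-p}p\E\big(v_1-\phi_t(v_1+\sqrt{\tau_t}Z)\big)^2.
\end{align*}
Assume that each $\phi_t$ is nonlinear and that
\begin{equation}\label{divfree}
\E\phi_t'(v_1+\sqrt{\tau_t}Z)=0.
\end{equation}

\begin{fact}[State evolution]\label{factB}
If $U$ is Haar distributed and $M/N\to p$, then the empirical moments of $(x_i,z_i',w_i^t)_{i\le N}$ converge in probability to the moments of $(x_1,z_1',\sqrt{\tau_t}Z)$.
\end{fact}
This is the state evolution of \cite{MaPing,VAMP}. For polynomial $\phi_t$ it is the case of \cite[Thm.~4.3]{Fan} with matrix $Q/p$, whose limiting spectrum has mean 0 and variance $(1-p)/p$. The Onsager coefficients vanish in the limit by \eqref{divfree}, and nonlinearity gives the nondegeneracy assumed there.

\begin{lemma}\label{univ}
For the sequence $U$ of this subsection and every polynomial $F$ with $F(-\cdot)=F(\cdot)$,
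\begin{equation*}
\tfrac1N\textstyle\sum_i\E F(x_i,z_i',w_i^t)\to\E F(x_1,z_1',\sqrt{\tau_t}Z).
\end{equation*}
\end{lemma}
\begin{proof}
Expand the left side as a finite sum over trees. Each vertex carries a summation index and a monomial in $(x,z')$ at that index, and each edge carries an entry of $Q$. Since the $\phi_t$ are odd and $F$ is even, the degree of each vertex has the parity of its monomial.

Write the expectation as a sum over partitions of the vertices of products of joint cumulants. By independence, a cumulant vanishes unless all indices in its block agree. By symmetry, it also vanishes unless the total degree of its monomials is even. After merging each block, we obtain a fixed linear combination of sums
\begin{equation*}
\frac1N\sum_{(i_a)}\prod_{ab\in\mathcal G}Q_{i_ai_b},
\end{equation*}
where $\mathcal G$ is a connected multigraph with all degrees even.

Traverse $\mathcal G$ along an Euler tour. For each two successive visits to one vertex, enforce equality of the indices by $1\{i=j\}=\E[\omega_i(e)\omega_j(e)]$, using a new coordinate $e$ of $\omega$. The sum becomes $\frac1N\E\tr(QD_1\cdots QD_k)$ with diagonal sign matrices. It is bounded by 1, and by Lemma~\ref{freeness} its limit does not depend on $U$.

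Haar matrices satisfy $\sum Q_{ij}^4=o(N)$ in probability, so they have the same limit. Fact~\ref{factB} identifies it. The required uniform integrability follows by applying the expansion to $F^2$.
\end{proof}

\begin{lemma}\label{area}
We have
\begin{equation*}
\lim_{\sigma\to0}\limsup\tfrac1Nh(Uv)\le\tfrac p2\ln(2\pi e)+\tfrac12h_b(p)-\tfrac12\Lambda_p.
\end{equation*}
\end{lemma}
\begin{proof}
Let $J(\nu)$ be the Fisher information of $X+\sqrt\nu Z$. Then $J(1/s)=s(1-\alpha(s))$.

\emph{Choice of the $\phi_t$.} Let $\varrho=-(\ln\pi)'$, where $\pi$ is the density of $r=v_1+\sqrt\tau Z$, and put $J=J(\sigma^2+\tau)$. Condition \eqref{divfree} reads $\E[\varrho(r)\phi(r)]=0$. The function $\phi(r)=r-\varrho(r)/J$ satisfies it, and $\E(v_1-\phi(r))^2=1/J-\tau$. As $r$ is symmetric and sub-Gaussian, this $\phi$ is an $L^2$ limit of nonlinear odd polynomials. Subtracting small multiples of $r$ makes them satisfy the condition exactly. For each $t$, we can therefore make $\tau_t$ arbitrarily close to the $t$th iterate, started at $\tau_0$, of the continuous map
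\begin{equation*}
\tau\mapsto\tfrac{1-p}p\big(1/J(\sigma^2+\tau)-\tau\big).
\end{equation*}
This map is nondecreasing by Stam's inequality, and takes values in $[0,\tau_0]$ by the Stam and Cram\'er--Rao inequalities. Its iterates thus converge to a fixed point $\tau$. With $s=1/(\sigma^2+\tau)$, the fixed point equation is
\begin{equation}\label{fixed}
\sigma^2=\frac1s-\frac{1-p}{J(1/s)}=\frac{p-\alpha(s)}{s(1-\alpha(s))}.
\end{equation}
By Lemma~\ref{scalar}, it has a unique solution $s=s(\sigma)$, which increases from $0$ to $\bar s$ as $\sigma$ decreases from $\infty$ to $0$.

\emph{Fisher information.} Let $\mathcal J$ be the trace of the Fisher information matrix of $Uv$. The component of $z'$ in $\ker U$ is independent of $Uv$. Hence, for every odd polynomial $\chi$,
\begin{equation*}
\sigma^2\mathcal J=\E\|\E[z'|Uv]\|^2\ge\textstyle\sum_i\E\big[2z_i'\chi(r_i^t)-\chi(r_i^t)^2\big].
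\end{equation*}
Apply Lemma~\ref{univ} and let $\chi$ approximate $\E[z_1'|r]=\sigma\varrho(r)$. This gives $\liminf\mathcal J/N\ge J(\sigma^2+\tau_t)$. Letting $\tau_t$ approach the fixed point, we get $\liminf\mathcal J/N\ge J(1/s(\sigma))$.

\emph{Integration.} De Bruijn's identity states that $dh(Uv)/d\sigma^2=\mathcal J/2$. Along \eqref{fixed}, with $\nu=1/s$,
\begin{equation*}
\tfrac12J\,d\sigma^2=\tfrac12J\,d\nu+\tfrac{1-p}2\,d\ln J=d\Theta,
\end{equation*}
where
\begin{equation*}
\Theta(s)=I(s)+\frac p2\ln\frac{2\pi e}s+\frac{1-p}2\ln(1-\alpha(s)).
\end{equation*}
At a noise level $\sigma_0>\sigma$, the entropy is at most $\frac M2\ln(2\pi e(p+\sigma_0^2))$. Fatou's lemma gives
\begin{multline*}
\limsup\tfrac1Nh(Uv)\le\Theta(s(\sigma))\\+\tfrac p2\ln\big(2\pi e(p+\sigma_0^2)\big)-\Theta(s(\sigma_0)).
\end{multline*}
As $\sigma_0\to\infty$ we have $\sigma_0^2s(\sigma_0)\to p$, so the second line tends to $\frac p2\ln p$. Finally let $\sigma\to0$, and use $\alpha(\bar s)=p$ and $I(\bar s)-\frac p2\ln\bar s=h_b(p)-\Lambda_p/2$.
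\end{proof}

\subsection{Proof of Theorem~\ref{t2}}
By monotonicity we may take $\gamma=e^{\Lambda/\epsilon}$. Let $U$ be given by Lemma~\ref{rigid}. The gradient of $I(x;Ax+z)$ in $A$ is $A\,\E\operatorname{Cov}(x|Ax+z)$ \cite{PV}, whose Frobenius norm is at most $\|A\|_F$. Hence, for fixed $\sigma$, \eqref{incoh} gives
\begin{equation*}
h(\Phi x+\sigma z)=h(Ux+\sigma z)+o(N)=h(Uv)+o(N).
\end{equation*}
Eventually $\gamma^{-1/2}<\sigma$. By \eqref{diffent} and Lemma~\ref{area},
\begin{equation*}
\tfrac1NI(x;y)\le\tfrac R2\ln\gamma+\tfrac12h_b(p)-\tfrac12\Lambda_p+o(1).
\end{equation*}

Next, $\gamma\partial_\gamma f(p)=p-d(p)$ is at most $p$ everywhere, and is at least $p-o(\epsilon)$ beyond $\gamma_*$. Since $\epsilon\ln\gamma=\Lambda$, \eqref{fp} implies
\begin{equation*}
f(p,\gamma)\ge p\ln\gamma-h_b(p)-o(1),
\end{equation*}
whether $\gamma$ lies below or above $\gamma_*$. Substituting both bounds into \eqref{ident} gives $\mathcal H(p,\gamma)\ge(\Lambda_p-\Lambda)/2-o(1)$. The bound on the MMSE follows from Lemma~\ref{entropy}(d).\hfill$\square$

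\section{Performance regions of the best matrix}
\begin{theorem}\label{t3}
Let $R=p+\epsilon$ be rational, with $\epsilon\downarrow0$, $\gamma\epsilon^2\to\infty$ and $\epsilon\ln\gamma\to\Lambda\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\Lambda>\Lambda_p$, then $K^*(R,\gamma)\to1$. This limit is attained by Haar matrices of sufficiently large size.
\item[(b)] If $0<\Lambda<\Lambda_p$, then
\begin{equation*}
1<\liminf K^*(R,\gamma)\le\limsup K^*(R,\gamma)<\infty.
\end{equation*}
\item[(c)] If $\Lambda=0$, then $K^*(R,\gamma)\to\infty$.
\end{enumerate}
\end{theorem}
Part (a) shows that $\Lambda_p$ cannot be increased in Theorem~\ref{t2}. Part (b) shows that the exponent in Theorem~\ref{t1} must tend to zero as $K$ grows.

\subsection{Lower bounds}
We showed after \eqref{oracle} that $\liminf K^*\ge1$. If $K(\Phi,\gamma)$ is bounded along a subsequence, then $\MMSE(\Phi,\gamma)=O(1/(\gamma\epsilon))\to0$ along it. For $\Lambda=0$, this contradicts Theorem~\ref{t1} with $\gamma_*=\gamma$. If $\Lambda<\Lambda_p$ and $K(\Phi,\gamma)\to1$, it contradicts Theorem~\ref{t2}.

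\subsection{Upper bounds}
Fix $L\ge0$. Let $\Phi=U\operatorname{diag}(\lambda)$, where $U$ is Haar with orthonormal rows and the $\ln\lambda_i$ are i.i.d.\ uniform on $[-L,0]$. This matrix is admissible. It amounts to measuring $x_i'=\lambda_ix_i$ with $U$.

Let $V$ have the law of a nonzero entry of $x'$. For the scalar channel $Y_s$ with input $\beta V$, put
\begin{equation*}
\psi_L(s)=2H(\beta|Y_s)-2p\,I(Z;\sqrt sV+Z),
\end{equation*}
and $\Lambda^{(L)}=\sup_s\psi_L(s)$. By the chain rule, twice the mutual information of this channel is $p\ln s-\psi_L(s)$ plus a constant. Its free energy is therefore \eqref{free} with $\psi_L$ in place of $\psi$. Conditioning on the gain shows that $\psi_L(s)\ge-p\ln(1+e^{2L}/s)$, so $\Lambda^{(L)}\ge0$. By \eqref{psi}, $\Lambda^{(0)}=\Lambda_p$. The next two lemmas thus complete the proof of Theorem~\ref{t3}.

\begin{lemma}
$\Lambda^{(L)}\to0$ as $L\to\infty$.
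\end{lemma}
\begin{proof}
Fix $\theta\in(0,1/6)$ and let $L$ be large. If $\sqrt s\ge e^{(1-\theta)L}$, then $\sqrt s\lambda_1\ge e^{\theta L}$ with probability at least $1-2\theta$. Thresholding then recovers $\beta$ with error probability at most $3\theta$, so $\psi_L(s)\le2h_b(3\theta)$.

Otherwise, $Y=\sqrt sV+Z$ satisfies $|Y-Z|\le e^{-\theta L/2}$ with probability at least $\theta/3$. For independent copies of $Y$ and $Z$, this event has probability at most $e^{-\theta L/2}$. Data processing gives $I(Z;Y)\ge\theta^2L/6-\ln2$, so $\psi_L(s)<0$.
\end{proof}

\begin{lemma}
If $\Lambda>\Lambda^{(L)}$, then $\limsup K^*\le e^{2L}$.
\end{lemma}
\begin{proof}
We fix $(R,\gamma)$ far along the sequence and let $N\to\infty$. ``With high probability'' refers to this limit, and $o(1)$ refers to the subsequent limit $\epsilon\to0$.

\emph{A rough support.} A matrix $\Gamma$ with i.i.d.\ $\mathcal N(0,1/N)$ entries can be written as $\Gamma=\Xi U$, where $\Xi=(\Gamma\Gamma^T)^{1/2}$ is independent of $U$. With high probability $\|\Xi\|\le2$. Adding independent $\mathcal N(0,I-\Xi^2/4)$ noise to $\Xi y/2$ then simulates measurements of $x'$ by $\Gamma$ at inverse noise level $\gamma/4$. Discard rows to reach a rate $p+\epsilon'$, with $\epsilon-\epsilon^2<\epsilon'<\epsilon$, at which Fact~\ref{factA} applies.

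Choose $\kappa\in(0,1)$ with $(1-\kappa)\Lambda>\Lambda^{(L)}$. The function to be minimized is $4s/\gamma-\epsilon'\ln s-\psi_L(s)$. At $s=\gamma\epsilon'/4$ it is at most $-\epsilon'\ln\gamma+o(1)$. For $s\le\gamma^\kappa$ it is at least $-\kappa\epsilon'\ln\gamma-\Lambda^{(L)}$. Hence $s^*>\gamma^\kappa$, and the scalar MMSE is at most $1/s^*<\gamma^{-\kappa}$.

A posterior sample $\tilde x$ has the same law as $x'$. So Fact~\ref{factA} gives $\min_\pm\|x'\pm\tilde x\|^2\le3\gamma^{-\kappa}N$ with high probability. Thresholding $|\tilde x_i|$ at $\gamma^{-\kappa/3}$ yields a set $\hat S$ with
\begin{equation*}
|\hat S\triangle S|\le\zeta N,\qquad\zeta=(2e^L+3)\gamma^{-\kappa/3},
\end{equation*}
with high probability. Since $\Lambda>0$, $\zeta$ is smaller than any power of $\epsilon$.

\emph{Refinement.} For a set $F$, let $\hat x_F$ be the least squares estimate of $x'$ supported on $F$, and let $\Pi_F$ be the projection onto the span of $U_F$. There are at most $e^{Nh_b(2\zeta)}$ sets $F\supseteq S$ with $|F\setminus S|\le2\zeta N$. For each of them, given $S$,
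\begin{equation*}
\Pr\big\{\sigma_{\min}(\Gamma_F)<\sqrt R-\sqrt{|F|/N}-t\big\}\le e^{-Nt^2/2}
\end{equation*}
by \cite{DS}, and $\|(\Pi_F-\Pi_S)z\|^2$ is chi-square with at most $2\zeta N$ degrees of freedom. Take $t=\epsilon/8$ and note that $\sqrt R-\sqrt p\ge\epsilon/2$. A union bound shows that, with high probability, all these sets satisfy
\begin{equation*}
\sigma_{\min}(U_F)\ge\epsilon/8,\qquad\|(\Pi_F-\Pi_S)z\|^2\le8Nh_b(2\zeta).
\end{equation*}

Among the sets within distance $\zeta N$ of $\hat S$, let $S'$ have the smallest least squares residual, and put $F=S\cup S'$. The set $S$ is a candidate, so Pythagoras' theorem gives
\begin{align*}
\gamma\|U(\hat x_{S'}-\hat x_F)\|^2&\le\gamma\|U(\hat x_S-\hat x_F)\|^2\\&=\|(\Pi_F-\Pi_S)z\|^2.
\end{align*}
Therefore
\begin{equation*}
\|\hat x_{S'}-\hat x_S\|^2\le\frac{CNh_b(2\zeta)}{\gamma\epsilon^2}=o(1)\frac N{\gamma\epsilon}.
\end{equation*}

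Given $|S|=k\le(p+\epsilon^2)N$, the matrix $U_S^TU_S$ has the law of $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$, for independent $k\times k$ Wishart matrices with $M$ and $N-M$ degrees of freedom. Since $\E W_1^{-1}=I/(M-k-1)$,
\begin{equation*}
\E\|\hat x_S-x'\|^2=\frac k\gamma\cdot\frac{N-k-1}{M-k-1}\le(1+o(1))\frac{Np(1-p)}{\gamma\epsilon}.
\end{equation*}

Estimate $x$ by projecting $\operatorname{diag}(\lambda)^{-1}\hat x_{S'}$ onto the ball of radius $\sqrt N$, which contains $x$ with high probability. Undoing the gains multiplies the squared error by at most $e^{2L}$. Because of the projection, the exceptional events contribute nothing to the normalized error as $N\to\infty$. The average of $K(\Phi,\gamma)$ over the ensemble is thus at most $e^{2L}+o(1)$, and some realization does at least as well.
\end{proof}

\section{Conclusion}
The barrier that Zhu and Baron found in Tanaka's equation is shared by every power constrained matrix whose low noise sensitivity is of optimal order. For such matrices, the noise must be exponentially small in $1/(R-p)$ before the error can become small. As $R\downarrow p$, Tanaka's free energy gives the exact exponent beyond which the optimal sensitivity becomes attainable.

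The results leave open the case $\Lambda=\Lambda_p$, the value of $K^*$ in the intermediate region, and the exact height of the barrier. They also do not address efficient decoding. The dependence on $K$ in Theorem~\ref{t1} may not be sharp, and that theorem says nothing about the question in \cite[Remark~6]{WV} for matrices whose excess factor is of order $1/(R-p)$ or larger.

\begin{thebibliography}{99}
\bibitem{Donoho} D. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{WV} Y. Wu and S. Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012; arXiv:1111.6822.
\bibitem{Tanaka} T. Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact,'' arXiv:1607.02524.
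\bibitem{Barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol.~116, 2019; arXiv:1708.03395.
\bibitem{ZB} J. Zhu and D. Baron, ``Performance regions in compressed sensing from noisy measurements,'' arXiv:1302.4405.
\bibitem{Krzakala} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun, and L. Zdeborov\'a, ``Probabilistic reconstruction in compressed sensing: Algorithms, phase diagrams, and threshold achieving matrices,'' \emph{J. Stat. Mech.}, 2012.
\bibitem{DJM} D. Donoho, A. Javanmard, and A. Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{Tulino} A. Tulino, G. Caire, S. Verd\'u, and S. Shamai, ``Support recovery with sparsely sampled free random matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
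\bibitem{Wen} C.-K. Wen and K.-K. Wong, ``Analysis of compressed sensing with spatially-coupled orthogonal matrices,'' arXiv:1402.3215.
\bibitem{CD} E. Cand\`es and M. Davenport, ``How well can we estimate a sparse vector?'' \emph{Appl. Comput. Harmon. Anal.}, vol.~34, 2013.
\bibitem{RG} G. Reeves and M. Gastpar, ``Approximate sparsity pattern recovery: Information-theoretic lower bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{Haikin} M. Haikin, M. Gavish, D. G. Mixon, and R. Zamir, ``Asymptotic frame theory for analog coding,'' arXiv:2108.12618.
\bibitem{Welch} L. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
\bibitem{MMU} C. M\'easson, A. Montanari, and R. Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
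\bibitem{PSS} M. Peleg, A. Sanderovich, and S. Shamai, ``On extrinsic information of good binary codes operating over Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol.~18, 2007.
\bibitem{MaPing} J. Ma and L. Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol.~5, 2017.
\bibitem{VAMP} S. Rangan, P. Schniter, and A. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{Fan} Z. Fan, ``Approximate message passing algorithms for rotationally invariant matrices,'' \emph{Ann. Statist.}, vol.~50, 2022.
\bibitem{DLS} R. Dudeja, Y. M. Lu, and S. Sen, ``Universality of approximate message passing with semirandom matrices,'' \emph{Ann. Probab.}, vol.~51, 2023.
\bibitem{AF} G. Anderson and B. Farrell, ``Asymptotically liberating sequences of random unitary matrices,'' \emph{Adv. Math.}, vol.~255, 2014.
\bibitem{CMT} G. Caire, R. M\"uller, and T. Tanaka, ``Iterative multiuser joint decoding: Optimal power allocation and low-complexity implementation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
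\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{PV} D. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{DS} K. Davidson and S. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\end{thebibliography}
\end{document}
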